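# Bearing-Only Formation Control under Random Directed Topologies: An Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the controller that moves each agent with the sum of its bearing errors, in any dimension $d\ge2$. Each of $n$ agents senses each other agent independently with probability $k/n$. The target is independent of the graph and spread out, for example evenly spaced or sampled from a bounded density. We prove that $k=\log n+\log\log n$ is the threshold for exponential stabilization. Above it, with high probability, the target shape is exponentially stable. It is also reached from every initial formation whose mean radius is a fixed fraction of its maximal radius and which is not negatively correlated with the target. Below it, with high probability, no smooth memoryless bearing-only controller is exponentially stabilizing. For $k\ge(1+\varepsilon)\log n$, with high probability, every Filippov solution either converges to the target shape or collapses to a point in finite time. For deterministic spread targets, the convergence results also hold under arbitrary switching among dense quasirandom digraphs.

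## I. INTRODUCTION

A camera tells a robot in which direction another robot lies, and the second robot need not be looking back. Formation control from bearings is therefore naturally posed on directed graphs. A basic controller for this task is

$$\dot x_i=\sum_{j\in\mathcal N_i^+}(u_{ij}-u_{ij}^*),\tag{1}$$

where $\mathcal N_i^+$ is the set of agents sensed by $i$, and $u_{ij}$ and $u^*_{ij}$ are the measured and desired bearings. On undirected graphs, (1) is a gradient flow [2], and both it and the projection controller of [3] are well understood.

Convergence results for directed graphs mostly rest on a cascade structure. They cover leader-first follower graphs [4], their ordered extensions [5], and acyclic graphs with persistently exciting bearings [6]. Karimian and Tron [1] studied (1) on acyclic graphs and on a single directed cycle. They also found a four-agent formation for which (1) is unstable, and left general graphs with cycles open. Kernel conditions for a related linear controller appear in [7], [8]. For distance-based control, [9] gives local spectral criteria and shows that stability depends jointly on the orientation and the target.

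***Paper motivation.*** Two obstacles are identified in [1]. The bearing errors of an agent can cancel and create unwanted equilibria, which is a failure of *bearing persistence*. Feedback around cycles can also destabilize the desired equilibrium. Examples do not tell us whether these obstacles are typical of large networks, or how much sensing removes them.

***Paper contributions.*** We consider single-integrator point agents with a common reference frame. Collisions are allowed and are treated through Filippov solutions. The graph is a directed Erdős–Rényi graph with edge probability $k/n$, and the target is spread (Definition 1) and independent of the graph. With high probability, the following hold.

1. If $k-\log n-\log\log n\to+\infty$, then (1) is exponentially stabilizing. Its basin contains all initial formations satisfying the explicit condition (16), including typical independent random placements (Theorem 3).
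2. If $k-\log n-\log\log n\to-\infty$, then no smooth memoryless bearing-only controller is exponentially stabilizing (Theorem 3). The threshold is the point at which every agent senses at least two others.
3. If $k\ge(1+\varepsilon)\log n$, then (1) has no unwanted equilibria apart from total collapse, and every solution converges to the target shape or collapses in finite time (Theorem 4).

Theorem 5 is a deterministic counterpart for dense switching graphs.

Our question is analogous to global synchronization of Kuramoto oscillators on undirected random graphs [10], [11], and we borrow from that work the plan of isolating deterministic expansion conditions. However, (1) is not a gradient flow, and it is discontinuous. Its linearization also has entries of order $1/\|x_i^*-x_j^*\|$, which can greatly exceed the degree. We absorb these entries with a weighted Lyapunov function. The weights solve a nonlinear equation on the graph and are used only in the analysis.

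## II. NOTATION AND PRELIMINARIES

### A. General notation

The workspace is $\mathbb R^d$ with $d\ge2$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $a_+=\max(a,0)$. Averages over agents and over pairs are

$$\langle v\rangle=\frac1n\sum_i v_i,\qquad \langle E\rangle=\frac1{n^2}\sum_{i\ne j}E_{ij},$$

with products taken entrywise. An *$r$-tube* is the set of points at distance less than $r$ from a line. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. For nonzero vectors we use

$$\left\|\frac a{\|a\|}-\frac{a'}{\|a'\|}\right\|\le\frac{2\|a-a'\|}{\|a'\|}.\tag{2}$$

### B. Graphs and Formations

The sensing graph $\mathcal G$ has no loops. Its adjacency matrix $A=[a_{ij}]$ has $a_{ij}=1$ when $i$ senses $j$. An edge is *mutual* if its reverse is also present.

For a formation $x\in\mathbb R^{nd}$, let $d_{ij}=\|x_j-x_i\|$ and $u_{ij}=(x_j-x_i)/d_{ij}$, with $u_{ij}=0$ if $d_{ij}=0$. Starred quantities refer to the target $x^*$, which has distinct points and diameter at most one. Put

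$$g_{ij}=u_{ij}-u^*_{ij},\qquad w_{ij}=1/d^*_{ij}\ge1,\qquad P_{ij}=I-u^*_{ij}u^{*\mathsf T}_{ij}.$$

In the proofs we rescale time by a degree parameter $k$, so that (1) reads

$$\dot x_i=f_i(x)=\frac1k\sum_j a_{ij}g_{ij}.\tag{3}$$

A *solution* is a Filippov solution [12]. For almost every $t$, its velocity lies in the convex hull of the limits of $f$ along collision-free formations approaching $x(t)$. Solutions exist for all $t\ge0$ because $f$ is bounded.

Suppose that $\Psi$ is continuous and convex in its second argument, and that $\Psi(x,f(x))\le0$ at the collision-free points of an open set. Then $\Psi(x,\dot x)\le0$ almost everywhere along solutions in that set. It therefore suffices to prove our differential inequalities at collision-free points.

Define the closed convex cone

$$\mathcal C=\{(p+sx_i^*)_{i=1}^n:\ p\in\mathbb R^d,\ s\ge0\}.$$

Its elements are *similar* to $x^*$ if $s>0$ and *collapsed* if $s=0$. The target shape is *exponentially stable* if there are $C,c>0$ such that

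$$\operatorname{dist}(x(t),\mathcal C)\le Ce^{-ct}\operatorname{dist}(x(0),\mathcal C)$$

for all solutions starting sufficiently close to $x^*$.

### C. Spread Targets and Admissible Networks

Fix $\alpha\in(3/2,2)$ and $b\ge1$.

**Definition 1 (Spread target).** A target is *spread* in either of two cases:

- It is deterministic, and $\frac1n\sum_{j\ne i}w_{ij}^\alpha\le b$ for every $i$.
- Its points are independent samples from a measure $\mu$ whose support has diameter at most one, and $\int\|z-z'\|^{-\alpha}d\mu(z')\le b$ for every $z$.

For suitable $b$, the first case includes all targets whose pairwise distances are at least a constant times $n^{-1/d}$. The second includes bounded densities on a solid region or on a smooth compact surface.

We use the parameters

$$\nu=\frac{2\alpha-3}{9},\qquad q=1+\nu,\qquad q'=\frac q\nu,\qquad \zeta=\frac1{4q'},\qquad \Theta=n^{\zeta/8}.$$

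Given a large number $L$, partition space into cubes of diameter $1/L$. A pair $(i,j)$ is *long* if the cubes containing $x_i^*$ and $x_j^*$ are at distance at least $1/L$, and *short* otherwise. Long pairs have $w_{ij}\le L$, and short pairs have $w_{ij}\ge L/3$.

The next definition involves a set $\mathcal W$ of *weak* agents and weights $\omega_i\ge1$. Set $\pi_i=\Theta^3\omega_i$ for $i\in\mathcal W$, and $\pi_i=\omega_i$ otherwise. An edge is *irregular* if it is short or leaves a weak agent, and *regular* otherwise.

**Definition 2 (Admissible network).** Fix $K\ge1$ and $\kappa,\beta\in(0,1]$. The pair $(\mathcal G,x^*)$ is *$L$-admissible* if there are $k\in[L,n]$, $\Lambda\ge1$, $\mathcal W$ and $\omega$ with the following properties.

**(A1)** Every $\beta$-tube contains at most $n/10$ target points, and $\frac1n\sum_{j\ne i}\min(w_{ij},L)^\alpha\le2b$ for every $i$.

**(A2)** All in-degrees and out-degrees are at most $Kk$, and $\sum_{i\ne j} a_{ij}w_{ij}\le Knk$. For every $\beta$-tube, each $i\notin\mathcal W$ senses at least $\kappa k$ agents whose target points lie outside it.

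**(A3)** The matrix $\Delta=A/k-\mathbf 1\mathbf 1^{\mathsf T}/n$ has norm $\lambda$ with $\lambda\sqrt\Lambda\le e^{-L}$.

**(A4)** We have $\langle\pi^q\rangle\le1+L^{-1/2}$, and $\omega_i\le\Lambda\omega_j$ on every edge $(i,j)$. For every $j$,

$$\frac1k\sum_{i:\ (i,j)\text{ irregular}}w_{ij}(\pi_i-a_{ji}\pi_j)_+\le L^{-\nu/2}\omega_j.\tag{4}$$

**(A5)** If $\mathcal W\ne\emptyset$, then $k\le\Theta$ and $\sum_{i\in\mathcal W}\omega_i\le\Theta$. No weak agent has a mutual edge, and no agent senses two weak agents. For each $i\in\mathcal W$ and each line through $x_i^*$, some $j\in\mathcal N_i^+$ has $x_j^*$ at distance at least $1/\Theta$ from that line.

From now on, $c$ and $C$ are positive constants depending only on $d,\alpha,b,K,\kappa,\beta$. In Section III, $o(1)$ tends to zero as $L\to\infty$, uniformly over admissible networks and formations. Since $\Delta_{ii}=-1/n$, (A3) gives $n\ge1/\lambda\ge e^L$.

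## III. FORMATION CONTROL ON ADMISSIBLE NETWORKS

Throughout this section the network is $L$-admissible and $L$ is sufficiently large. Our Lyapunov function is

$$V(x)=\min_{s\ge0,\ p\in\mathbb R^d}\big\langle\pi\|x-p-sx^*\|^2\big\rangle.$$

Let $(s,p)$ be the minimizer and $\delta_i=x_i-p-sx_i^*$. As a squared distance to a closed convex set, $V$ is continuously differentiable, with $\partial V/\partial x_i=2\pi_i\delta_i/n$. The minimizer is Lipschitz in $x$. With $0/0=0$, define

$$y_i=\|\delta_i\|,\quad \sigma_i=\frac{y_i}{s+y_i},\quad h(y)=\frac{y^2}{s+y},\quad h_i=h(y_i),\quad z_i=\sqrt{h_i},\quad H=\langle\omega h\rangle.$$

The function $h$ is increasing and convex, and $h(ay)\le a^2h(y)$ for $a\ge1$. Our first goal is the inequality $\dot V\le-cH$.

### A. Geometric estimates

Let $F_{ij}=\delta_i\cdot g_{ij}$, and put

$$r_{ij}=\operatorname{dist}(x_j-x_i,\ \mathbb R_{\ge0}u^*_{ij}),\qquad E_{ij}=\frac{r_{ij}^2}{s+y_i+y_j}.$$

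Let $\vartheta_{ij}\le1$ be the distance from $x_j^*$ to the line $x_i^*+\mathbb R\delta_i$. If $\delta_i=0$, use any line through $x_i^*$.

**Lemma 1.** At a collision-free formation,

$$\|g_{ij}\|\le4w_{ij}(\sigma_i+\sigma_j),\tag{5}$$

$$F_{ij}+F_{ji}\le-\tfrac12E_{ij},\qquad E_{ij}\le2(h_i+h_j),\tag{6}$$

$$E_{ij}\ge\tfrac18\vartheta_{ij}^2h_i\quad\text{if }y_j\le\tfrac12\vartheta_{ij}y_i,\tag{7}$$

$$F_{ij}\le5w_{ij}h_j-\tfrac1{32}\vartheta_{ij}^2h_i,\tag{8}$$

$$F_{ij}\le Cw_{ij}z_iz_j-\tfrac1{32}\beta^2h_i\,1_{\{\vartheta_{ij}\ge\beta\}}.\tag{9}$$

*Proof.* By (2), $\|g_{ij}\|\le\min(2,\,2w_{ij}(y_i+y_j)/s)$, which gives (5). The monotonicity identity used in the undirected theory (see [13]) is

$$D:=-(F_{ij}+F_{ji})=(\delta_j-\delta_i)\cdot g_{ij}=\tfrac12(d_{ij}+sd_{ij}^*)\|g_{ij}\|^2.$$

Since $r_{ij}\le d_{ij}\|g_{ij}\|$ and $d_{ij}\le s+y_i+y_j$, we have $D\ge E_{ij}/2$. The bounds

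$$\vartheta_{ij}y_i-y_j\le\|P_{ij}(\delta_j-\delta_i)\|\le r_{ij}\le y_i+y_j$$

give (7) and the rest of (6). Next,

$$F_{ij}+\tfrac12D=\delta_j\cdot g_{ij}-\tfrac12D\le y_j\|g_{ij}\|-\tfrac14sd_{ij}^*\|g_{ij}\|^2\le\min(2y_j,\,w_{ij}y_j^2/s).$$

Thus $F_{ij}\le4w_{ij}h_j-E_{ij}/4$. If $y_j\le\vartheta_{ij}y_i/2$, then (8) follows from (7). Otherwise it follows from $h_j\ge\vartheta_{ij}^2h_i/4$.

If $y_j\le y_i$, then $h_j\le z_iz_j$, and (8) gives (9). If $y_j>y_i$, both $y_i\sigma_i=h_i$ and $y_i\sigma_j$ are at most $z_iz_j$, so (5) gives (9). ∎

The next lemma is a quantitative form of the bearing rigidity of the complete graph. Propagating errors through well-shaped triangles is also the idea behind the location-recovery estimates in [14].

**Lemma 2.** With $M=\langle(\pi-1)y\rangle$,

$$\langle y\rangle\le C\langle r\rangle+CM,\qquad \langle h\rangle\le C\langle E\rangle+Ch(M).\tag{10}$$

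*Proof.* Write $r_i=\frac1n\sum_{j\ne i}r_{ij}$. By (A1), at least nine tenths of all pairs have target distance at least $\beta$. One such pair, say $(1,2)$, has $r_{12}+r_1+r_2\le4\langle r\rangle$. Choose $x'\in\mathcal C$ so that $\eta=x-x'$ satisfies $\eta_1=0$ and $\|\eta_2\|=r_{12}$. For all pairs, $\|P_{ij}(\eta_j-\eta_i)\|\le r_{ij}$.

Let $\mathcal S$ consist of the agents whose target points lie outside the $\beta$-tube around the line through $x_1^*$ and $x_2^*$. For $i\in\mathcal S$, the sine of the angle between $u^*_{i1}$ and $u^*_{i2}$ is at least $\beta^2$. Hence $\|\eta_i\|\le C(r_{i1}+r_{i2}+r_{12})$, and $\langle1_{\mathcal S}\|\eta\|\rangle\le C\langle r\rangle$.

For any $i$ with $\eta_i\ne0$, at least $4n/5$ agents $j\in\mathcal S$ have target points outside the $\beta$-tube around $x_i^*+\mathbb R\eta_i$. Each gives $\beta\|\eta_i\|\le r_{ij}+\|\eta_j\|$. Averaging over $j$ and then over $i$ yields $\langle\|\eta\|\rangle\le C\langle r\rangle$.

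The difference $v=\eta-\delta$ has the form $v_i=p'+s'x_i^*$ with $s'\in\mathbb R$. The target has variance at least $0.9\beta^2$, so $\max_i\|v_i\|^2\le C\langle\|v\|^2\rangle$. Optimality of the projection onto $\mathcal C$ gives $\langle\pi\,\delta\cdot v\rangle\ge0$. Therefore

$$\langle\|v\|^2\rangle\le\langle\eta\cdot v\rangle+\langle(\pi-1)\delta\cdot v\rangle\le\max_i\|v_i\|\,\big(\langle\|\eta\|\rangle+M\big).$$

This proves the first inequality.

Cauchy–Schwarz gives $\langle r\rangle^2\le\langle E\rangle(s+2\langle y\rangle)$. Considering which of $\langle r\rangle$ and $M$ is larger, we get $h(\langle y\rangle)\le C\langle E\rangle+Ch(M)$. Agents with $y_i\le4\langle y\rangle/\beta$ have $h_i\le Ch(\langle y\rangle)$. For any other agent $i$, at least $2n/5$ indices $j$ satisfy both $y_j\le2\langle y\rangle$ and $\vartheta_{ij}\ge\beta$. Then (7) gives $h_i\le\frac Cn\sum_{j\ne i}E_{ij}$. Summing proves the second inequality. ∎

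### B. The Lyapunov inequality

We need to compare the graph with the complete graph uniformly over formations, including those with tight clusters.

**Lemma 3.** Give each agent one of $N$ labels. Suppose that $\Phi_{ij}\in[-1,1]$ depends only on the labels of $i$ and $j$. For $v,v'\in\mathbb R^n$,

$$\Big|\frac1n\sum_{i,j}\Delta_{ij}\Phi_{ij}v_iv'_j\Big|\le N\lambda\langle v^2\rangle^{1/2}\langle v'^2\rangle^{1/2}.\tag{11}$$

For every collision-free formation and all vectors $e_i$ with $\|e_i\|\le1$,

$$\Big|\frac1n\sum_{i,j}\Delta_{ij}\Phi_{ij}\,e_i\cdot u_{ij}\Big|\le CN\sqrt\lambda.\tag{12}$$

*Proof.* For (11), apply $\|\Delta\|=\lambda$ to each pair of label classes and use Cauchy–Schwarz.

For (12), write $u_{ij}=C_d\,\mathbb E[\operatorname{sgn}(\xi\cdot(x_j-x_i))\,\xi]$, where $\xi$ is uniform on the unit sphere. For almost every $\xi$, the numbers $\xi\cdot x_i$ are distinct. Sort them into $m=\lceil\lambda^{-1/2}\rceil$ consecutive blocks of size at most $2n/m$. Between different blocks the sign depends only on the blocks, so these pairs contribute at most $mN\lambda$ by (11). Since $|\Delta_{ij}|\le\Delta_{ij}+2/n$, pairs within blocks contribute at most $\lambda+4/m$. Now average over $\xi$. ∎

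For a long pair, let $\hat w_{ij}$ be the reciprocal of the distance between its two cubes. Then $w_{ij}\le\hat w_{ij}\le3\min(w_{ij},L)$. Set $\hat w_{ij}=0$ for short pairs. By (A1), $\frac1n\sum_j\hat w_{ij}^2\le CL^{2-\alpha}$. Using cubes as labels in (11), we obtain, for $v,v'\ge0$,

$$\frac1{nk}\sum_{i,j}a_{ij}\hat w_{ij}v_iv'_j\le\Big(CL^{1-\alpha/2}\langle v\rangle+L^C\lambda\langle v^2\rangle^{1/2}\Big)\langle v'^2\rangle^{1/2}.\tag{13}$$

The same bound holds with $v$ and $v'$ exchanged on the right.

Let $\mathcal D=\mathbb R^{nd}$ if $\mathcal W=\emptyset$, and let $\mathcal D=\{x:V<\sqrt n\,s^2\}$ otherwise.

**Proposition 1.** Along solutions in $\mathcal D$, we have $\dot V\le-cH$ almost everywhere.

*Proof.* Consider a collision-free point with $\langle y\rangle>0$, since the case $\langle y\rangle=0$ is trivial. Define

$$\mathcal B=\mathcal W\cup\{i:y_i>L\langle y\rangle\},\qquad \mathcal Q=\mathcal B^c,\qquad \rho=\omega-1_{\mathcal Q}\ge0.$$

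Then $|\mathcal B|\le2n/L$ and $\langle\rho\rangle\le3L^{-1/2}$. We split

$$\tfrac12\dot V=\frac1{nk}\sum_{i\ne j}a_{ij}\pi_iF_{ij}$$

into four parts, writing $\pi_i=\rho_i+1_{\mathcal Q}(i)$ on regular edges.

*1) Irregular edges.* A mutual irregular edge is short, so its reverse is also irregular. For such a pair with $\pi_i\ge\pi_j$, (6) gives

$$\pi_iF_{ij}+\pi_jF_{ji}\le(\pi_i-\pi_j)F_{ij}.$$

Apply (8) to these terms and to the non-mutual irregular edges. By (4), the positive terms total at most $5L^{-\nu/2}H$. Each weak agent has an edge with $\vartheta_{ij}\ge1/\Theta$, and satisfies $\pi_i/(k\Theta^2)\ge\omega_i$. This part is therefore at most $o(H)-\langle1_{\mathcal W}\rho h\rangle/32$.

*2) Regular edges with weight $\rho_i$.* Pairs with $\vartheta_{ij}\ge\beta$ are long. By (9) and (A2), this part is at most $CX-c\langle1_{\mathcal W^c}\rho h\rangle$, where

$$X=\frac1{nk}\sum_{i,j} a_{ij}\hat w_{ij}\rho_iz_iz_j.$$

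For integers $m\ge0$, put $v^{(m)}=\rho z\,1_{\{2^m\le\omega<2^{m+1}\}}$ and $v'^{(m)}=z\,1_{\{\Lambda\omega\ge2^m\}}$. By (A4), an edge $(i,j)$ with $\omega_i\ge2^m$ has $\Lambda\omega_j\ge2^m$. Moreover,

$$\sum_m2^{-m}\langle(v^{(m)})^2\rangle\le2H,\qquad \sum_m2^m\langle(v'^{(m)})^2\rangle\le2\Lambda H.$$

Summing (13) over $m$ and using Cauchy–Schwarz gives

$$X\le\Big(CL^{1-\alpha/2}\langle\rho\rangle^{1/2}+2L^C\lambda\sqrt\Lambda\Big)H.$$

This is $o(H)$, by (A3) and $\alpha>3/2$.

*3) Long edges from $\mathcal Q$ to $\mathcal B$, with weight one.* Use (9) and the exchanged form of (13), with $v=z$ and $v'=z1_{\mathcal B}$. Since $\langle v'\rangle\le(2H/L)^{1/2}$, this part is at most $o(H)$.

*4) Long edges within $\mathcal Q$, with weight one.* Let $\sum'$ denote summation over long pairs in $\mathcal Q$. We claim that

$$\Big|\frac1n{\sum}'\Delta_{ij}F_{ij}\Big|\le o(1)\,h(\langle y\rangle).\tag{14}$$

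Put $\xi_i=\delta_i/\langle y\rangle$ and $\tau=s/\langle y\rangle$. Then $\|\xi_i\|\le L$ on $\mathcal Q$, and

$$F_{ij}/h(\langle y\rangle)=(1+\tau)\,\xi_i\cdot g_{ij}.$$

If $\tau<4L^2$, apply (12) to $x$ and to $x^*$, labeling each agent by its cube and its membership in $\mathcal Q$. This proves (14) with the factor $L^C\sqrt\lambda$.

If $\tau\ge4L^2$, write $u(a)=a/\|a\|$. Then

$$\tau g_{ij}=\int_0^1Du\Big(x_j^*-x_i^*+\frac t\tau(\xi_j-\xi_i)\Big)(\xi_j-\xi_i)\,dt,$$

and the argument of $Du$ has norm at least $1/(2L)$. On each long pair of cubes, $(1+\tau)\xi_i\cdot g_{ij}$ is therefore bounded by $L^C$ and is $L^C$-Lipschitz in $(x_i^*,\xi_i,x_j^*,\xi_j)$. Subdivide the range of $(x_i^*,\xi_i)$ into $L^{C'}$ cells, refining the cubes, so that this function varies by at most $1/L$ on each long pair of cells. Use the cells as labels in (11). The approximation error is $O(1/L)$, since $\frac1n\sum|\Delta_{ij}|\le K+1$. This proves (14).

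Convexity gives $h(\langle y\rangle)\le H$. By (14) and (6), the fourth part is at most $o(H)-E'/4$, where $E'=n^{-2}\sum'E_{ij}$. Altogether,

$$\dot V\le-c\big(E'+\langle\rho h\rangle\big)+o(H).\tag{15}$$

It remains to bound $H$ by the bracket. Each agent has at most $2b(3/L)^\alpha n$ short partners other than itself. Thus (6) gives

$$\langle E\rangle\le E'+C\langle\rho h\rangle+o(H).$$

In Lemma 2 we have $M\le M_1+M_2$, where $M_1=\langle(\omega-1)y\rangle$ and $M_2=\langle1_{\mathcal W}\pi y\rangle$. Since $\langle\omega-1\rangle\le1$, Jensen's inequality gives $h(M_1)\le\langle\rho h\rangle$. If $\mathcal W\neq\emptyset$, then $y_i\le\sqrt{nV}\le n^{3/4}s$ on $\mathcal D$. Cauchy–Schwarz and (A5) then give

$$h(M_2)\le M_2^2/s\le2\Theta^7n^{-1/4}\langle\rho h\rangle\le\langle\rho h\rangle.$$

Hence $H\le\langle h\rangle+\langle\rho h\rangle\le C(E'+\langle\rho h\rangle)+o(H)$. Combining this with (15) completes the proof. ∎

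**Theorem 1.** On an $L$-admissible network with $L$ sufficiently large, the target shape is exponentially stable. If $\mathcal W=\emptyset$, every solution either converges exponentially to a formation similar to $x^*$, or collapses in finite time and remains collapsed.

*Proof.* Let $U=\sqrt{nV}\ge\max_iy_i$. Proposition 1 and (5) show that, in $\mathcal D$ and while $s+U>0$,

$$\dot U\le-c_n\frac U{s+U},\qquad \|\dot x\|\le C_n\frac U{s+U},$$

where $c_n,C_n$ may depend on the network. The length traveled in this region after time $t$ is therefore at most $C_nU(t)/c_n$. A solution starting near $x^*$ stays near $x^*$, and exponential stability follows.

Now let $\mathcal W=\emptyset$. If $s+U$ reaches zero, then $V$ remains zero. The scale cannot become positive again, because $\dot x=0$ wherever $V=0$ and $s>0$.

Otherwise the solution has finite length and converges, and the first inequality forces $U\to0$. If also $s\to0$, the length bound gives $s(t)\le C_n'U(t)$. Then $\dot U$ is bounded above by a negative constant for all time, which is impossible. So the limiting scale is positive and convergence is exponential. ∎

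### C. Preservation of scale

We now exclude collapse for a large set of initial formations, with weak agents allowed. The first step is to control agents that stray far from the group.

**Lemma 4.** Fix $m\ge2$. If $L$ is sufficiently large in terms of $m$, then along every solution

$$\frac d{dt}\big\langle1_{\mathcal W^c}\|x\|^m\big\rangle\le C_m\langle\|x\|\rangle^{m-1}.$$

*Proof.* Take $i\notin\mathcal W$ with $x_i\ne0$, and let $e_i=x_i/\|x_i\|$. If $\|x_j\|\le\eta\|x_i\|$, then (2) gives

$$e_i\cdot g_{ij}\le2\eta-1+|e_i\cdot u_{ij}^*|.$$

By (A2), at least $\kappa k$ out-neighbors satisfy $|e_i\cdot u^*_{ij}|\le1-\beta^2/2$. Hence

$$e_i\cdot f_i\le2\eta K-\tfrac12\kappa\beta^2+\tfrac3k\,\#\{j\in\mathcal N_i^+:\|x_j\|>\eta\|x_i\|\}.$$

Choose $\eta=\kappa\beta^2/(8K)$. Weak out-neighbors contribute at most $3/L$. Let $\phi_i=\|x_i\|^{(m-1)/2}1_{\mathcal W^c}(i)$. Then

$$\phi_i^2\,e_i\cdot f_i\le-c\phi_i^2+\frac{C_m}k\sum_ja_{ij}\phi_i\phi_j.$$

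Sum over $\mathcal S=\{i:\|x_i\|>N\langle\|x\|\rangle\}$ and divide by $n$. Since $|\mathcal S|\le n/N$, the result is at most

$$-c\langle1_{\mathcal S}\phi^2\rangle+C_m(N^{-1/2}+\lambda)\langle\phi^2\rangle.$$

For $N$ and $L$ large in terms of $m$, this is at most $c\langle1_{\mathcal S^c}\phi^2\rangle$. Outside $\mathcal S$ we have $\phi_i^2\le(N\langle\|x\|\rangle)^{m-1}$ and $\|f_i\|\le2K$. The claim follows. ∎

**Theorem 2.** There is a constant $c_0>0$ with the following property. Let $\theta\in(0,1]$, and let the network be $L$-admissible with $L$ sufficiently large in terms of $\theta$. Suppose that the initial formation has radius $R=\max_i\|x_i-\langle x\rangle\|>0$ and satisfies

$$\big\langle\|x-\langle x\rangle\|\big\rangle\ge\theta R,\qquad \big\langle(x-\langle x\rangle)\cdot x^*\big\rangle\ge-c_0\theta^3R.\tag{16}$$

Then every solution from it converges exponentially to a formation similar to $x^*$, with scale at least $c_0\theta^3R/4$. The mean distance traveled by the agents is at most $C_\theta R$, with $C_\theta$ independent of $n$.

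*Proof.* By translating and by rescaling space and time, assume that $R=1$, $\langle x(0)\rangle=0$ and $\langle\pi x^*\rangle=0$. Let $\gamma=\langle\pi\,x\cdot x^*\rangle$. Then

$$p=\langle\pi x\rangle/\langle\pi\rangle,\qquad s=\gamma_+/\langle\pi\|x^*\|^2\rangle,$$

so $\gamma_+/2\le s\le C\gamma_+$. Speeds are at most $2K$, and $\langle\pi-1\rangle=o(1)$. Thus (12) gives, at collision-free points,

$$\dot\gamma=\frac1{n^2}\sum_{i\ne j}x_i^*\cdot g_{ij}+o(1)=\tfrac14\langle d^*\|g\|^2\rangle+o(1).\tag{17}$$

In particular, $\dot\gamma\ge-o(1)$ along every solution.

*1) The scale becomes positive.* Up to time $t_0=\theta/(8K)$, each agent moves at most $\theta/4$. Initially, the mean distance of the agents from any point is at least $\theta/2$. On $[0,t_0]$ we therefore have $\langle y\rangle\ge\theta/4-s$ and $\max_iy_i\le C$. If $s\le\theta/8$, Lemma 2 gives $\langle r\rangle\ge c\theta$.

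Near these formations, $r_{ij}\le C\|g_{ij}\|$ at collision-free points. By (A1) and Cauchy–Schwarz,

$$\langle\|g\|\rangle^2\le2b\big(\langle d^*\|g\|^2\rangle+4/L\big).$$

So (17) gives $\dot\gamma\ge c\langle r\rangle^2-o(1)\ge c'\theta^2$ whenever $t\le t_0$ and $s\le\theta/8$. Also $\gamma(0)\ge-c_0\theta^3-o(1)$. For small $c_0$, there is consequently a time in $[0,t_0]$ at which $\gamma\ge\gamma_0:=c_0\theta^3$.

Restart the clock at that time, and let constants depend on $\theta$. Work on the maximal interval on which $\gamma>\gamma_0/2$. There $s\ge\gamma_0/4$. Since $V(0)\le8$ and $V$ is nonincreasing in $\mathcal D$, the solution stays in $\mathcal D$. Proposition 1 gives $\int H\,dt\le C$.

*2) Displacement is sublinear.* By (5), $\|g_{ij}\|^2\le8w_{ij}(\sigma_i+\sigma_j)$. Cauchy–Schwarz and (A2) give

$$\langle\|f\|\rangle\le C\langle\sigma\rangle^{1/2}\le C(H/s)^{1/4}.$$

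By Hölder's inequality, $\langle\pi^q\rangle\le2$ and the bound on speeds,

$$v:=\langle\pi\|\dot x\|\rangle\le CH^\zeta\le CV^\zeta.\tag{18}$$

Write $T=1+t$. Another application of Hölder's inequality gives $\int_0^tv\le CT^{1-\zeta}$. Thus $s+\|p\|+\langle\|x\|\rangle\le CT^{1-\zeta}$. For fixed $m$, Lemma 4 now yields

$$\langle1_{\mathcal W^c}y^m\rangle\le C_mT^{1+(1-\zeta)m}.\tag{19}$$

*3) Decay for $T\le\Theta$.* Set $J=8/\zeta-6$, so that $\Theta^{-J}=\Theta^6/n$, and set $Y=T^{1-\zeta/2}$. By Hölder's inequality and (19), with $m$ large in terms of $\alpha$,

$$\langle1_{\mathcal W^c}1_{\{y>Y\}}\pi y^2\rangle\le C\big(Y^{2q'-m}\,T^{1+(1-\zeta)m}\big)^{1/q'}\le CT^{-J}.$$

Weak agents have $y_i\le CT$, so they contribute at most $C\Theta^6/n\le CT^{-J}$ to $V$. The remaining agents contribute at most $(s+Y)H\le CYH$. Therefore

$$\dot V\le-cT^{\zeta/2-1}(V-CT^{-J}).$$

For large $C'$, the function $C'T^{-J}$ is a supersolution once $T$ exceeds a constant. Comparison gives $V\le CT^{-J}$. Since $J\zeta\ge2$, (18) gives $v\le CT^{-2}$.

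*4) Decay for $T\ge\Theta$.* Now $V\le C\Theta^6/n$, so every $y_i\le C\Theta^3$. As long as $s\le\Theta^3$, we have $V\le C\Theta^6H$, and $V$ decays exponentially at rate $c\Theta^{-6}$. The integral of $v$ over this period is at most

$$C\Theta^6(\Theta^6/n)^\zeta\le C/\Theta.$$

Since $|\dot s|\le Cv$, the scale stays bounded by a constant and never reaches $\Theta^3$.

Finally, $|\dot\gamma|\le v$. Together with (17), steps 3 and 4 show that

$$\gamma(t)\ge\gamma_0-\int_1^\infty\min\{o(1),\,CT^{-2}\}\,dT-C/\Theta=\gamma_0-o(1).$$

The maximal interval is therefore infinite. We have shown that $s\ge\gamma_0/4$, that $\int_0^\infty v\,dt\le C$, and that $V$ and $v$ decay exponentially. ∎

**Remark 1.** Draw the initial positions independently from a fixed distribution with bounded support that is not a point mass, and independently of the target. The correlation in (16) then tends to zero in probability, and (16) holds w.h.p. for some fixed $\theta>0$.

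## IV. RANDOM AND DENSE TOPOLOGIES

### A. Random graphs

Let each ordered pair of distinct agents be an edge independently with probability $k/n$. Let the target be spread and independent of the graph. In the next two lemmas, $\log n\le k\le n$, and we take

$$L=\sqrt{\log k},\qquad \mathcal W=\{i:|\mathcal N_i^+|\le\eta k\}.$$

**Lemma 5.** For every sufficiently small $\eta>0$, there are $K,\kappa,\beta$ such that w.h.p. (A1) and (A2) hold, and all parts of (A5) not involving weights hold unless some out-degree is less than two. If $k\ge(1+\varepsilon)\log n$ and $\eta$ is also small in terms of $\varepsilon$, then $\mathcal W=\emptyset$ w.h.p.

*Proof.* Markov's inequality for $\eta^{|\mathcal N_i^+|}$ gives

$$\Pr(i\in\mathcal W)\le\eta^{-\eta k}e^{-(1-\eta)(1-1/n)k}\le\Theta^{1/8}/n\tag{20}$$

for small $\eta$. The middle expression proves the last assertion. It also shows that $\mathcal W=\emptyset$ w.h.p. when $k\ge2\log n$.

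The second part of (A1) is immediate for deterministic targets. For sampled targets it follows from Hoeffding's inequality, conditionally on $x_i^*$, and a union bound. It implies that a ball of radius $r\ge1/L$ contains at most $1+2bn(2r)^\alpha$ target points. Covering a tube by balls, an $r$-tube with $1/L\le r\le1$ contains at most

$$C(r^{-1}+nr^{\alpha-1})\tag{21}$$

target points, with $C$ depending only on $d,\alpha,b$. This gives (A1) for small $\beta$. For deterministic targets, (21) holds for all $r\le1$. For sampled targets, the same covering shows that every $r$-tube has $\mu$-measure at most $Cr^{\alpha-1}$.

Chernoff's bound gives maximal degrees at most $6k$ w.h.p. Conditionally on a target satisfying (A1), the sum $\sum a_{ij}\min(w_{ij},L)$ has mean at most $2bnk$ and variance at most $L^2nk$. The sum $\sum a_{ij}(w_{ij}-L)_+$ has mean at most $bL^{1-\alpha}nk$. We can thus take $K=\max(6,4b)$.

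There is a family of $2\beta$-tubes, of size independent of $n$, such that the target points in any $\beta$-tube lie in one member. By (21), each member contains at most $\eta'n$ target points, where $\eta'$ can be made arbitrarily small by decreasing $\beta$. An agent senses at least $\eta k/2$ points of a given member with probability at most $(2e\eta'/\eta)^{\eta k/2}\le n^{-2}$. This proves (A2) with $\kappa=\eta/2$.

For (A5) we may assume $k\le2\log n$. By (20) and independence of the rows of $A$, the expected number of weak agents with a mutual edge is at most $k^2\Theta^{1/8}/n$. The expected number of agents sensing two weak agents is at most $k^2\Theta^{1/4}/n$. Both tend to zero.

Finally, condition on the out-degree of $i$, assumed to be at least two, and choose two of its out-neighbors $j,j'$ at random. They form a uniform pair of other agents. Suppose both target points are within $1/\Theta$ of a line through $x_i^*$. Then either $d^*_{ij}\le\Theta^{-1/2}$, or $x^*_{j'}$ is within $2\Theta^{-1/2}$ of the line through $x_i^*$ and $x_j^*$. By Definition 1 and the tube bounds, this has probability at most $C\Theta^{-1/4}$. By (20), the expected number of weak agents for which it occurs is $O(\Theta^{-1/8})$. ∎

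It remains to construct the weights. In the plane, a mutual pair can be so close that each of its two edges would require a larger weight at its head than at its tail. The subtraction in (4) lets us discard one edge of each such pair, leaving only cycles of length at least three.

**Lemma 6.** With the constants of Lemma 5, w.h.p. either some out-degree is less than two or the network is $L$-admissible.

*Proof.* For $i\ne j$, define

$$\Gamma_{ij}=\frac{a_{ij}}k\Big[k^{-\nu/2}+w_{ij}^q\big(L^\nu1_{\{(i,j)\text{ short}\}}+\Theta^41_{\{i\in\mathcal W\}}\big)\Big],$$

and let $\Gamma_{ii}=0$. The *value* of a directed path or cycle is the product of $2\Gamma_{ij}$ over its edges. Let $S_j$ be the total value of the simple paths of positive length ending at $j$. Let $Z_j$ be the total value of the simple cycles of length at least three through $j$.

*1) Paths and cycles have small value.* Conditionally on the target, the rows of $\Gamma$ are independent. The presence of an edge $(i,j)$ can only reduce the probability that $i$ is weak. By (20), and since short pairs have $w_{ij}\ge L/3$,

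$$n\,\mathbb E[\Gamma_{ij}\mid x^*]\le C\min\big\{L^{-1/2-5\nu/2}w_{ij}^\alpha,\ \ L^{-\nu}w_{ij}^{2\alpha/3}\big\}.\tag{22}$$

In both cases of Definition 1, summing or integrating over successive vertices gives

$$\mathbb E\sum_{i_0,\dots,i_\ell\text{ distinct}}\ \prod_{t=1}^\ell w_{i_{t-1}i_t}^\alpha\le n(bn)^\ell.\tag{23}$$

A simple path uses each row at most once, so $\mathbb E\langle S\rangle\le CL^{-1/2-5\nu/2}$. A simple path ending at $j$ does not use row $j$. Hence (20) also gives $\mathbb E\sum_{j\in\mathcal W}(1+S_j)\le2\Theta^{1/8}$.

From a cycle of length $\ell\ge3$, delete an edge with the smallest $w$. Since $\ell/(\ell-1)\le3/2$, the product of $w^{2\alpha/3}$ over the cycle is at most the product of $w^\alpha$ over the remaining path. That path determines the cycle. By (22) and (23),

$$\mathbb E\sum_jZ_j\le\sum_{\ell\ge3}\ell\,(CL^{-\nu})^\ell b^{\ell-1}\to0.$$

Therefore, w.h.p.,

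$$\langle S\rangle\le\tfrac14L^{-1/2},\qquad \sum_jZ_j\le1,\qquad \sum_{j\in\mathcal W}2(1+S_j)\le\Theta.\tag{24}$$

*2) A fixed point.* Assume (24) and the conclusions of Lemma 5. Put $T_j=2(1+S_j)$ and choose $N>\max_jT_j$. Brouwer's theorem gives $\tau\in[1,N]^n$ with

$$\tau_j=\min\Big\{N,\ 1+\sum_i\Gamma_{ij}(\tau_i-a_{ji}\tau_j)_+\Big\}.$$

Let $\Gamma'_{ij}=\Gamma_{ij}1_{\{\tau_i>a_{ji}\tau_j\}}$. Its graph has no cycle of length two, and $\tau_j\le1+\sum_i\Gamma'_{ij}\tau_i$. Define $S'_j\le S_j$ and $T'_j=2(1+S'_j)$ using the paths of this subgraph.

Extend a simple path of the subgraph, possibly of length zero, by an edge ending at $j$. The result is either a simple path, or a simple path ending at $j$ followed by a simple cycle through $j$. Hence

$$\sum_i\Gamma'_{ij}T'_i\le S'_j+(1+S'_j)Z_j\le2S'_j+Z_j\le T'_j-1.$$

Suppose $a=\max_j\tau_j/T'_j>1$. At a maximizing index we would have $aT'_j\le1+a(T'_j-1)$, a contradiction. Thus $\tau\le T'$, and

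$$\tau_j\le1+2S_j+Z_j\le T_j<N.$$

The truncation is therefore inactive:

$$\tau_j=1+\sum_i\Gamma_{ij}(\tau_i-a_{ji}\tau_j)_+.\tag{25}$$

*3) Verification.* Set $\omega_j=\tau_j^{1/q}$. By (24), $\sum_{j\in\mathcal W}\omega_j\le\sum_{j\in\mathcal W}\tau_j\le\Theta$, and

$$\langle\pi^q\rangle\le1+2\langle S\rangle+(1+\Theta^5)/n\le1+L^{-1/2}.$$

Mutual edges avoid weak agents, and $(a-a')_+^q\le(a^q-a'^q)_+$ for $a,a'\ge0$. Also $\Theta^4\ge L^\nu\Theta^{3q}$ for large $n$. So (25) implies

$$\frac1k\sum_{i:\ (i,j)\text{ irregular}}w_{ij}^q(\pi_i-a_{ji}\pi_j)_+^q\le L^{-\nu}\omega_j^q.$$

Hölder's inequality, the in-degree bound and $q<2$ give (4). On every edge, (25) also gives $\tau_i\le(1+k^{1+\nu/2})\tau_j$. Thus (A4) holds with $\Lambda=2k^{1-\nu/(2q)}$.

For (A3) we use [15, Theorem 5.2]. It states that an undirected graph on $N$ vertices with independent edges of probability at most $D/N$, where $D\ge\log N$, has an adjacency matrix within $C\sqrt D$ of its mean in spectral norm, with probability at least $1-1/N$. Apply it to the bipartite graph with biadjacency matrix $A$. This gives $\lambda\le Ck^{-1/2}$ w.h.p., and hence

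$$\lambda\sqrt\Lambda\le Ck^{-\zeta}=Ce^{-\zeta L^2}\le e^{-L}.\qquad∎$$

We can now state the main result.

**Theorem 3 (Exact threshold).** Fix $d\ge2$, $\alpha\in(3/2,2)$ and $b\ge1$. There is $c_0=c_0(d,\alpha,b)>0$ such that the following holds for every fixed $\theta\in(0,1]$. Let $\mathcal G$ be the random directed graph with edge probability $k/n$, and let the target be spread and independent of $\mathcal G$.

1. Suppose $k-\log n-\log\log n\to+\infty$. Then w.h.p. the target shape is exponentially stable under (1), and every solution from every initial formation satisfying (16) converges exponentially to a formation similar to $x^*$. The scale and path-length bounds of Theorem 2 hold.
2. Suppose $k-\log n-\log\log n\to-\infty$. Then w.h.p. the target shape is not exponentially stable under any controller $\dot x_i=\phi_i\big((u_{ij})_{j\in\mathcal N_i^+}\big)$ with each $\phi_i$ continuously differentiable and zero at the desired bearings. The functions $\phi_i$ may depend on the whole graph and target.

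*Proof.* The number of agents with out-degree at most one is binomial. Its mean is decreasing in $k$, and is asymptotic to $n(1+k)e^{-k}$ when $k=O(\log n)$.

In the first case this mean tends to zero. Lemma 6 and Theorems 1 and 2 then apply.

In the second case the mean tends to infinity, so w.h.p. there are at least $d+2$ such agents. Each has a row block of rank at most $d-1$ in the closed-loop Jacobian at $x^*$. The kernel therefore has dimension at least $d+2$, and contains a vector $v$ outside the $(d+1)$-dimensional span of $\mathcal C$. At any fixed time, the solution starting at $x^*+\epsilon v$ equals $x^*+\epsilon v+o(\epsilon)$ as $\epsilon\to0$. This contradicts exponential stability. ∎

By Lemma 6, the conclusion of part 1 also extends into the critical window. For any $k\ge\log n$, w.h.p. it holds unless some agent senses fewer than two others.

**Theorem 4 (All initial conditions).** In the setting of Theorem 3, fix $\varepsilon>0$ and let $k\ge(1+\varepsilon)\log n$. Then w.h.p. every solution of (1) either converges exponentially to a formation similar to $x^*$, or collapses in finite time and remains collapsed. Moreover, w.h.p. the graph is bearing persistent for this target:

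$$\sum_{j\in\mathcal N_i^+}(u_{ij}-u^*_{ij})=0\ \text{ for all }i\quad\Longleftrightarrow\quad x\text{ is similar to }x^*.$$

*Proof.* By Lemmas 5 and 6, the network is w.h.p. admissible with $\mathcal W=\emptyset$. Theorem 1 gives the first assertion.

Suppose that $f(x)=0$. For a generic vector $v$, the value $f(x)$ is the average of the limits of $f(x+\epsilon v)$ and $f(x-\epsilon v)$ as $\epsilon\downarrow0$, even if $x$ has collisions. Thus $x$ is a constant solution, and it belongs to $\mathcal C$. If it were collapsed, we would have $\sum_{j\in\mathcal N_i^+}u^*_{ij}=0$ for every $i$. This is impossible at a vertex of the convex hull of the target. The converse is immediate. ∎

**Remark 2.** No such result can hold for all targets at once. For $k=n/2$, the graph w.h.p. contains an induced copy of the unstable four-agent example in [1]. Place these four agents in a copy of that example scaled by $\epsilon$, and keep the others fixed and apart from them. As $\epsilon\to0$, the Jacobian multiplied by $\epsilon$ tends to the Jacobian of the example padded with zeros. The target is therefore unstable for small $\epsilon$.

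### B. Dense switching graphs

On dense graphs no weights are needed, so the Lyapunov function does not depend on the graph.

**Theorem 5.** Fix $d,\alpha,b$ as above and $\kappa_0\in(0,1]$. There is $c_0>0$ such that, for each $\theta\in(0,1]$, the following holds with some $\lambda_0>0$. Let the target be deterministic and spread, and let $\kappa_0n\le k\le n$. Suppose that $\mathcal G(t)$ is measurable in time and always satisfies

$$\min_i|\mathcal N_i^+(t)|\ge\kappa_0n,\qquad \big\|A(t)-\tfrac kn\mathbf 1\mathbf 1^{\mathsf T}\big\|\le\lambda_0n.$$

Then every solution of (1) either converges exponentially to a formation similar to $x^*$ or collapses in finite time. The first alternative holds whenever the initial formation satisfies (16).

*Proof.* Take $\mathcal W=\emptyset$, $\omega\equiv1$, $\Lambda=1$, $K=b/\kappa_0$ and $\kappa=\kappa_0/2$. Using (21), choose $\beta$ so that for large $n$ each $\beta$-tube contains at most $\kappa_0n/10$ target points. This gives (A1) and (A2). The left side of (4) is at most $\kappa_0^{-1}b(3/L)^{\alpha-1}$, so (A4) holds for large $L$.

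Fix $L$ large enough for this and for Theorems 1 and 2. Since $1/n\le\lambda\le\lambda_0/\kappa_0$, a small $\lambda_0$ gives (A3) and forces $n$ to be large. Every $\mathcal G(t)$ is then admissible with the same $V$ and $H$. The proofs of Theorems 1 and 2 use the graph only through pointwise differential inequalities, so they apply unchanged. ∎

For example, Theorem 5 covers arbitrary switching among relabelings of a large Paley tournament. In that case no two agents ever sense each other at the same time.

## V. CONCLUSIONS

For spread targets on random directed graphs, controller (1) becomes exponentially stabilizing at the threshold where every agent senses two others, and no smooth memoryless bearing-only controller has a lower threshold. Above it, the basin already contains typical random initial formations. From degree $(1+\varepsilon)\log n$ onward, total collapse is the only other possible outcome.

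These results are asymptotic, and we have not optimized the constants. We have not classified solutions that violate (16) when weak agents are present, or determined exactly which initial formations collapse. Sensing graphs that depend on the geometry, such as nearest-neighbor graphs, fall outside our expansion condition and remain to be studied.
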